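# Exponential Sample Complexity for Learning with Label Proportions beyond Square Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

In Learning with Label Proportions (LLP), examples arrive in random bags of size $k$, and only the average label of each bag is revealed. Under square loss with bounded real labels, regret $\beta$ is achievable from a number of bags that is polynomial in $1/\beta$ and nearly independent of $k$. We determine how far this extends to other convex losses. For the absolute loss, and for the worst convex Lipschitz loss, the optimal number of bags is

$$\exp\Theta\Big(\frac1\beta+k\log\Big(1+\frac{\log k}{k\beta}\Big)\Big),$$

uniformly over $k\ge2$. Bags of size two are therefore already exponentially hard. We then classify all convex losses of the residual. The sample complexity is polynomial in $1/\beta$ exactly when the loss is real-analytic, and the degree stays bounded as $k$ grows exactly when the loss is entire. The lower bounds hold for realizable problems with two hypotheses. One algorithm, with no tuning parameter, gives all the upper bounds.

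## 1 Introduction

In LLP the learner sees every feature vector, but it sees labels only through their averages over groups called *bags*. It must still predict well on single examples. The model describes, for instance, advertising reports that disclose the total value of a group of purchases.

Busa-Fekete et al. (2025) showed that, under square loss, a random bag is worth about one labeled example. Their Theorem 5.1 treats bounded real labels and norm-bounded linear predictors. It attains regret $\beta$ from $\widetilde O(1/\beta+L^\star/\beta^2)$ bags, where $L^\star$ bounds the optimal risk. The first direction they leave open includes extending this theorem to more general convex losses.

With individual labels such an extension is routine, since $O(1/\beta^2)$ examples suffice for any convex Lipschitz loss. We show that with bags it fails for every algorithm, and we measure the failure.

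Our first main result is the optimal sample complexity for convex Lipschitz losses, up to a constant factor in the exponent (Theorem 4.1). Going from $k=1$ to $k=2$ raises it from $O(1/\beta^2)$ to $e^{\Theta(1/\beta)}$. It stays at $e^{\Theta(1/\beta)}$ until $k$ is almost $1/\beta$, and then grows to $k^{\Theta(1/\beta)}$.

Our second main result identifies the losses that avoid this (Theorem 5.1). Convexity and smoothness are not enough. The deciding property is analyticity.

| Loss | Examples | Number of bags, for fixed $k\ge2$ |
|---|---|---|
| entire | square, LINEX | $O(1/\beta^2)$ |
| real-analytic, not entire | log-cosh, pseudo-Huber | polynomial, of degree $\Theta(\log k)$ |
| not real-analytic | absolute, quantile, Huber | not polynomial in $1/\beta$ |

### 1.1 Related work

For binary labels, Busa-Fekete et al. (2023) debias any bounded loss, and Li et al. (2024) prove optimistic rates and lower bounds. Applebaum et al. (2025) remove the dependence of the number of bags on $k$ for a wide family of losses, and they also treat multi-class histograms and totals of counts. Their binary estimator rests on the fact that every loss is affine in a binary label. This fails for real labels. All these bounds are polynomial in $1/\beta$, and we know of no earlier superpolynomial-in-$1/\beta$ information-theoretic lower bound for LLP with i.i.d. bags.

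The closest statistical problem is density estimation from sums of $k$ copies (Linton and Whang, 2002; Meister, 2007; Duval and Kappus, 2017). That literature assumes that the characteristic function has no zeros. It derives polynomial or logarithmic rates from bounds on its modulus, with $k$ fixed. Meister shows that identifiability can fail for even $k$ without this assumption. We assume only bounded labels, track $k$ and $\beta$ jointly, and ask which losses can be minimized.

Several of our tools are borrowed. Ambiguous convolution roots built from compactly supported characteristic functions are classical (Feller, 1971, XV.2a), and our first construction is a truncated, quantitative version of them. Detecting analyticity by localized Fourier transforms comes from microlocal analysis (Hörmander, 1983, Section 8.4). Lower bounds by moment matching follow Lepski et al. (1999) and Cai and Low (2011). Fitting a law to noisy moments is in the spirit of Wu and Yang (2020).

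## 2 Preliminaries

Examples $(x,y)$ are drawn i.i.d. from a distribution $\mathcal D$ with $|y|\le\rho$. For $j=1,\dots,m$, the learner observes a bag $x_{j,1},\dots,x_{j,k}$ and the average $\alpha_j=\frac1k\sum_i y_{j,i}$. The sample size is $mk$.

A *loss* is a convex function $\varphi:\mathbb R\to\mathbb R$ whose only minimizer is $0$. The risk of a predictor $h$ is $\mathcal L(h)=\mathbb E\,\varphi(y-h(x))$. Its regret is $\mathcal L(h)$ minus the least risk in the class $\mathcal H$. A problem is *realizable* if $\mathcal H$ contains a Bayes-optimal predictor.

Our reference class consists of the maps $x\mapsto w\cdot x$ with $\|x\|\le1$ and $\|w\|\le\rho$. Let $m_\varphi(k,\beta,\rho)$ be the least $m$ such that, in every dimension, some learner has regret at most $\beta$ with probability at least $2/3$ under every $\mathcal D$. The learner may be randomized and improper.

Our proofs give more than bounds on $m_\varphi$, in both directions.

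- Every lower bound takes $x\equiv1$ and uses two label laws. It therefore also holds for the realizable class formed by the two optimal constants.
- Every upper bound holds with probability $1-\delta$ after multiplying $m$ by $O(\Gamma)$, where $\Gamma=\log(2/\delta)$. It also holds for any finite class of $[-\rho,\rho]$-valued functions, with $\Gamma=\log(2|\mathcal H|/\delta)$.

We write $\hat\mu(t)=\int e^{itu}d\mu(u)$, and $\mu^{*k}$ for the law of a sum of $k$ independent draws from $\mu$. The total variation distance is $\mathrm{TV}$. The best uniform error in approximating $\psi$ by polynomials of degree at most $n$ is $E_n(\psi)$, on $[-1,1]$ unless stated otherwise. Constants $c,C>0$ may change from line to line.

## 3 Warmup: Two Functions and Bags of Size Two

We begin with an example that can be checked by hand.

**Theorem 3.1.** *Let $n\ge3$ be odd, let $\varphi(u)=|u|$, and let $\mathcal H$ consist of the constants $\pm1/n$. There are two realizable distributions, with mean-zero labels in $[-1,1]$, such that one labeled example identifies the optimal predictor. With bags of size two, however, attaining regret below $1/(\sqrt2\,n^{3/2})$ with probability $2/3$ requires $m\ge2^n/6$.*

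*Proof.* Let $Z\sim\mathrm{Binomial}(n,1/2)$ and $y=(2Z-n)/n$. Let $\mu_+$ be the law of $y$ given that $Z$ has the parity of $(n+1)/2$. Let $\mu_-$ be its law given the other parity. The two laws are mirror images with disjoint supports, so one label tells them apart.

The conditional generating functions of $Z$ are $2^{-n}[(1+z)^n\pm(1-z)^n]$. Both have derivative $n/2$ at $z=1$, so both label laws have mean zero. Their squares differ by $4^{1-n}(1-z^2)^n$. Hence $\mathrm{TV}(\mu_+^{*2},\mu_-^{*2})=2^{1-n}$.

The identity $\sum_{j\le l}(-1)^j\binom nj=(-1)^l\binom{n-1}l$ gives

$$\int\operatorname{sign}(y)\,d\mu_+=\gamma:=2^{1-n}\binom{n-1}{(n-1)/2}\ge\frac1{\sqrt{2n}}.$$

The law $\mu_+$ has no mass in $(-1/n,1/n)$ and has mass at least $\gamma$ at $1/n$. So its median is $1/n$, and every prediction $a\le0$ has regret at least $\gamma/n$. Symmetrically, every $a\ge0$ has regret at least $\gamma/n$ under $\mu_-$. The sign of the output thus distinguishes the two laws with probability $2/3$, which forces $m2^{1-n}\ge1/3$. ∎

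Knowing $\mathbb E[x]$ and $\mathbb E[y]$, as the square-loss algorithm does, is of no help here. The labels lie on a grid of $n+1$ points, so the example also applies to totals of counts. It has two weaknesses: the exponent is only of order $\beta^{-2/3}$, and a single bag of odd size reveals the parity. The next section removes both.

## 4 Convex Lipschitz Losses

Our algorithm uses the fact that the average residual of any $h$ on a bag is observable. Let $\mathsf T_n$ be the Chebyshev polynomials. For laws $P,P'$ on $[-1,1]$, set

$$d(P,P')=\sum_{n\ge1}n^{-4}\Big|\int\mathsf T_n\,d(P-P')\Big|.$$

Write $\bar\nu$ for the law of the average of $k$ independent draws from $\nu$.

**Algorithm 1.**

1. For each $h\in\mathcal H$, let $P_h$ be the empirical law of the $m$ numbers $\frac1{2\rho}\big(\alpha_j-\frac1k\sum_ih(x_{j,i})\big)$.
2. Let $\nu_h$ be a law on $[-1,1]$ that minimizes $d(\bar\nu,P_h)$.
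3. Output an $h$ that minimizes $\int\varphi(2\rho u)\,d\nu_h(u)$.

The minimum in step 2 exists by weak compactness. For the linear class we run the algorithm on a finite net whose best risk is within $\beta/2$ of optimal. Our bounds do not depend on the size of this net.

Define

$$\Lambda(k,\beta)=\frac1\beta+k\log\Big(1+\frac{\log k}{k\beta}\Big).$$

**Theorem 4.1.** *There are absolute constants $c,C,\beta_0>0$ such that the following hold for all $k\ge2$ and $\beta\le\beta_0$.*

*(a) For the absolute loss, $m_\varphi(k,\beta,1)\ge e^{c\Lambda(k,\beta)}$.*

*(b) For every $1$-Lipschitz loss, Algorithm 1 gives $m_\varphi(k,\beta,1)\le e^{C\Lambda(k,\beta)}$.*

*Proof sketch.* Full proofs are in Appendices A and B. The two terms of $\Lambda$ come from two different obstacles.

The first obstacle is phase ambiguity. We modulate a band-limited density by $1+\cos(\omega u+\theta)$. The law of the bag sum depends on $\theta$ only through $e^{ik\theta}$, while the median moves with $\theta$. We choose a density that has width $1/N$ and mass $O(e^{-2N})$ outside $[-1,1]$. Truncating it gives two nearly indistinguishable problems with regret gap of order $1/N$.

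The second obstacle is masking. We hide a spike of mass $\lambda$ and width $1/n$ in smooth noise. Two versions of the spike share $n$ moments, yet create a regret gap of order $\lambda/n$. The resulting bag laws differ by roughly $\lambda^{k/2}+k^{-n/2}$. Balancing these terms subject to $\lambda/n\approx\beta$ gives the second term of $\Lambda$.

For the upper bound, let $T$ be the first frequency at which the true and fitted characteristic functions separate. Let $\lambda$ be the average modulus of the true one on $[0,T]$. Convexity bounds the error in the risk by $O(\lambda/T)$. A large error therefore forces the modulus to be large on a sizable set, and on that set $k$-th roots are stable. Interpolating from this set shows that the functions do not separate at $T$ after all. ∎

The formula has the following regimes.

| Bag size | Order of $\log m_\varphi$ |
|---|---|
| $2\le k\le\dfrac1{\beta\log\log(1/\beta)}$ | $1/\beta$ |
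| $k\asymp1/\beta$ | $(1/\beta)\log\log(1/\beta)$ |
| $k\ge(1/\beta)\log(1/\beta)$ | $(\log k)/\beta$ |

Approximating the loss by a polynomial and estimating moments gives only $k^{O(1/\beta)}$ (Lemma B.2). In the first regime this loses a factor $\log k$ in the exponent.

## 5 Losses with Polynomial Sample Complexity

We now fix the loss and ask whether any polynomial bound is possible. Define its exponent by

$$\mathrm{ex}_\varphi(k,\rho)=\limsup_{\beta\to0}\frac{\log m_\varphi(k,\beta,\rho)}{\log(1/\beta)}.$$

**Theorem 5.1.** *Every loss $\varphi$ falls under exactly one of the following cases.*

*(a) If $\varphi$ is not analytic at some $u_0\in\mathbb R$, then $\mathrm{ex}_\varphi(k,\rho)=\infty$ for all $k\ge2$ and all $\rho>4|u_0|$.*

*(b) If $\varphi$ is real-analytic but does not extend to an entire function, then $\mathrm{ex}_\varphi(k,\rho)$ is always finite. For every $\rho$, it is $\Theta(\log k)$ as $k\to\infty$.*

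*(c) If $\varphi$ extends to an entire function, then $m_\varphi(k,\beta,\rho)=O(1/\beta^2)$ for all fixed $k$ and $\rho$.*

*Algorithm 1 attains the upper bounds.*

*Proof sketch.* The full proof is in Appendix C. Bags determine the $n$-th moment of the residual with error amplified by at most $(44k)^n$. Together with polynomial approximation, this gives the upper bounds.

For (a), a polynomial learner cannot be fooled by any of the modulated densities above. This forces the localized Fourier transforms of $\varphi'$ to decay exponentially, which makes $\varphi$ analytic. The lower bound in (b) masks two laws that witness the error of the best polynomial approximation of $\varphi'$. ∎

The SGD analysis of Busa-Fekete et al. (2025) relies on smoothness, so the Huber loss is a natural candidate for an extension. It agrees with a square loss near zero and has a Lipschitz derivative, but it too is exponentially hard.

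**Proposition 5.2.** *For the Huber loss with threshold $1/2$, all $k\ge2$ and all sufficiently small $\beta$,*

$$\frac{e^{c/\sqrt\beta}}{48k}\le m_\varphi(k,\beta,1)\le k^{C/\sqrt\beta}.$$

## 6 Conclusions and Limitations

With real labels, the square-loss guarantees for LLP do not extend to general convex losses, even for $k=2$ and even in the realizable case. A polynomial guarantee requires an analytic loss, and one whose degree does not grow with $k$ requires an entire loss.

Our results have several limitations.

- The lower bounds need labels with many possible values. They place no restriction on binary LLP.
- The hard label laws oscillate at fine scales. Regularity assumptions on the labels may give better rates.
- We determine exponents only up to constant factors. The lower bounds of Theorem 5.1 hold along a sequence $\beta\to0$.
- We treat only losses of the residual, and we make no claim about running time.

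## A Proofs for Section 4: The Lower Bound

Lemmas A.1, A.2 and A.4 are stated in general form because Appendix C reuses them. Let $g$ be the right derivative of $\varphi$, and put

$$A=\sup_{|u|\le2\rho}|g(u)|,\qquad g_0=\min\{g(\rho/4),-g(-\rho/4)\}>0.$$

Take $x\equiv1$, so that a predictor is a number $a$. For a label law $\mu$ on $[-\rho,\rho]$, the risk has a minimizer in $[-\rho,\rho]$, so the problem is realizable. The function $G_\mu(a)=\int g(y-a)\,d\mu(y)$ is nonincreasing, and $\mathcal L(a)-\mathcal L(0)=-\int_0^aG_\mu$.

**Lemma A.1.** *Let $\mu_\pm$ be laws on $[-\rho,\rho]$ and let $\gamma,\kappa>0$. Suppose that $G_{\mu_+}(0)\ge\gamma$, that $G_{\mu_-}(0)\le-\gamma$, and that $|G_{\mu_\pm}(a)-G_{\mu_\pm}(0)|\le\kappa|a|$ for $|a|\le\gamma/\kappa$. If $\beta<\gamma^2/(2\kappa)$, then*

$$m_\varphi(k,\beta,\rho)\ge\frac1{3\,\mathrm{TV}(\mu_+^{*k},\mu_-^{*k})}.$$

*Proof.* Under $\mu_+$, every $a\le0$ satisfies $\mathcal L(a)\ge\mathcal L(0)\ge\mathcal L(\gamma/\kappa)+\gamma^2/(2\kappa)$. Symmetrically, every $a\ge0$ has regret at least $\gamma^2/(2\kappa)$ under $\mu_-$. A successful learner therefore distinguishes the two laws with probability $2/3$. This requires $m\,\mathrm{TV}(\mu_+^{*k},\mu_-^{*k})\ge1/3$. ∎

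### A.1 Phase ambiguity

Let $s=\rho/(4e)$ and $\operatorname{sinc}v=(\sin v)/v$. For an integer $N\ge1$, let $p=p_N$ be the probability density proportional to

$$\operatorname{sinc}^2(Nu/s)\,\operatorname{sinc}^{2N}(u/s).$$

The integral of this expression is at most $\pi s/N$, which is the integral of the first factor. It is at least $0.9s/N$, by using $\operatorname{sinc}v\ge1-v^2/6$ on $|u|\le s/N$. The second factor is at most $e^{-2N}$ for $|u|\ge\rho/4$. Finally, $\hat p$ is a positive multiple of a convolution of indicator functions of intervals. Hence:

- **(P1)** $\hat p\ge0$, and $\hat p$ vanishes outside $(-B,B)$, where $B=4N/s$.
- **(P2)** $\max p=p(0)\in[N/(\pi s),\,2N/s]$.
- **(P3)** $\int_{|u|\ge\rho/4}p\le4e^{-2N}$.

Define

$$W_N(b,\omega)=\int_{-\rho}^{\rho}g(u)\,p(u-b)\,e^{i\omega u}\,du.$$

**Lemma A.2.** *There are $c,N_0>0$, depending only on $\varphi$ and $\rho$, with the following property. Let $N\ge N_0$, $k\ge2$, $|b|\le\rho/2$ and $\omega\ge2B$. If $\beta<c|W_N(b,\omega)|^2/N$, then*

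$$m_\varphi(k,\beta,\rho)\ge e^{2N}/(48k).$$

*If $g$ is Lipschitz, the condition $\beta<c|W_N(b,\omega)|^2$ suffices.*

*Proof.* Write $W=W_N(b,\omega)$, $p_b=p(\cdot-b)$ and $\lambda=g_0/(4A)\le1/4$. For large $N$, (P3) gives

$$\int_{-\rho}^\rho g\,p_{\rho/2}\ge g_0/2,\qquad\int_{-\rho}^\rho g\,p_{-\rho/2}\le-g_0/2.$$

Since $\lambda A\le(1-\lambda)g_0/2$, there is a law $\Pi$ on $\{\pm\rho/2\}$ such that the density $q=\lambda p_b+(1-\lambda)\,p*\Pi$ satisfies $\int_{-\rho}^\rho gq=0$. Put

$$f_\theta(u)=q(u)+\lambda p_b(u)\cos(\omega u+\theta).$$

Then $0\le f_\theta\le2q$, and $\int f_\theta=1$ by (P1).

The transform of $f_\theta$ is $\hat q(t)+\frac\lambda2e^{i\theta}\hat p_b(t+\omega)+\frac\lambda2e^{-i\theta}\hat p_b(t-\omega)$. By (P1), at most one of the three terms is nonzero at each $t$. So $f_\theta^{*k}$ depends on $\theta$ only through $e^{ik\theta}$.

Let $\vartheta=\pi\lfloor k/2\rfloor/k\in[\pi/3,\pi/2]$ and $\theta_\pm=\pi/2\mp\vartheta-\arg W$. Then $k(\theta_--\theta_+)\in2\pi\mathbb Z$, so $f_{\theta_+}^{*k}=f_{\theta_-}^{*k}$. On the other hand,

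$$\int_{-\rho}^\rho gf_{\theta_\pm}=\lambda\operatorname{Re}(e^{i\theta_\pm}W)=\pm\lambda|W|\sin\vartheta.$$

Let $\mu_\pm$ be $f_{\theta_\pm}$ conditioned on $[-\rho,\rho]$. By (P3) the conditioning removes mass at most $8e^{-2N}$. Hence

$$\mathrm{TV}(\mu_+^{*k},\mu_-^{*k})\le16ke^{-2N},\qquad\pm G_{\mu_\pm}(0)\ge\gamma:=\lambda|W|/2.$$

The densities of $\mu_\pm$ are at most $4p(0)$. Monotonicity of $g$ gives $\int_{-\rho}^\rho|g(y-a)-g(y)|\,dy\le2A|a|$ for $|a|\le\rho$. So Lemma A.1 applies with $\kappa=8Ap(0)=O(N)$; note that $\gamma/\kappa\le\rho$ because $|W|\le A$. If $g$ is Lipschitz, take $\kappa$ to be its Lipschitz constant. ∎

**Corollary A.3.** *For the absolute loss, all $k\ge2$ and all sufficiently small $\beta$, we have $m_\varphi(k,\beta,1)\ge e^{c/\beta}/(48k)$.*

*Proof.* Take $b=0$ and $\omega=2B$. The function

$$P(u)=\frac1{2\pi}\int\hat p(t)\,\frac{e^{i(\omega-t)u}}{i(\omega-t)}\,dt$$

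tends to $0$ at $\pm\infty$ and has derivative $p(u)e^{i\omega u}$. By (P1) and (P2),

$$\Big|\int_{\mathbb R}\operatorname{sign}(u)\,p(u)e^{i\omega u}du\Big|=2|P(0)|\ge\frac{2p(0)}{3B}\ge\frac1{6\pi}.$$

Thus $|W_N(0,\omega)|\ge\frac1{6\pi}-4e^{-2N}$. Apply Lemma A.2 with $N$ a small constant multiple of $1/\beta$. ∎

### A.2 Masking

Let $V_n$ be the law of the average of $n$ independent uniform variables on $[-\rho/4,\rho/4]$.

**Lemma A.4.** *Let $\sigma_\pm$ be laws on $[-\rho,\rho]$ with equal moments of all orders below $n$. Let $\Pi$ be a law on $\{\pm\rho/2\}$, let $\lambda\in(0,1)$, and put $\mu_\pm=(1-\lambda)V_n*\Pi+\lambda\sigma_\pm$. Then for $k\ge4$,*

$$\mathrm{TV}(\mu_+^{*k},\mu_-^{*k})\le k\big[(4\lambda)^{k/2}+(C/\sqrt k)^n\big],$$

*where $C$ is absolute.*

*Proof.* Write $\|\cdot\|$ for the total mass of a signed measure. We have

$$\mu_+^{*k}-\mu_-^{*k}=\lambda(\sigma_+-\sigma_-)*\sum_{j=0}^{k-1}\mu_+^{*j}*\mu_-^{*(k-1-j)}.$$

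Each summand is a mixture of laws that have $V_n^{*J}$ as a convolution factor, where $J\sim\mathrm{Binomial}(k-1,1-\lambda)$. A union bound gives $\Pr(J<k/4)\le2^k\lambda^{k/2}$. It remains to bound $\|(\sigma_+-\sigma_-)*V_n^{*J}\|$ for $J\ge k/4$.

Write $V_n^{*J}=v^{*n}$, where $v$ is the density of a sum of $J$ uniform variables on $[-\rho/(4n),\rho/(4n)]$. This density is unimodal and at most $Cn/(\rho\sqrt J)$. Its distributional derivative therefore satisfies $\|v'\|\le2Cn/(\rho\sqrt J)$.

Next, $\sigma_+-\sigma_-$ is the $n$-th distributional derivative of

$$R(u)=\int\frac{(u-y)_+^{n-1}}{(n-1)!}\,d(\sigma_+-\sigma_-)(y).$$

Because the moments match, $R$ vanishes outside $[-\rho,\rho]$. Hence $\|R\|_1\le2(2\rho)^n/n!$, and

$$\|(\sigma_+-\sigma_-)*v^{*n}\|=\|R*(v')^{*n}\|\le2\,(4eC/\sqrt J)^n.\qquad∎$$

**Lemma A.5.** *For each $n\ge1$ there are laws $\sigma_\pm$ on $[-1,1]$ that have equal moments of all orders below $n$, have densities at most $n$ on $[-1/2,1/2]$, and satisfy $\pm\int\operatorname{sign}\,d\sigma_\pm\ge1/8$.*

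*Proof.* Let

$$K(u)=\frac1\pi\sum_{|j|<n}\Big(1-\frac{|j|}n\Big)\cos2ju$$

be the Fejér density on $[-\pi/2,\pi/2]$, so that $0\le K\le n/\pi$. Put $M=4n+1$. Let $\sigma_\pm$ be the law of $\sin u$ when $u$ has density $K(u)(1\pm\sin Mu)$ on this interval. On $[-1/2,1/2]$ its density is at most $4n/(\pi\sqrt3)\le n$.

The function $K(u)\sin(Mu)\sin^lu$ is invariant under $u\mapsto\pi-u$. So its integral over $[-\pi/2,\pi/2]$ is half its integral over a full period. This vanishes for $l<n$, because $K(u)\sin^lu$ has degree less than $M$. Finally,

$$\pm\int\operatorname{sign}\,d\sigma_\pm=\int_0^\pi K(u)\sin Mu\,du=\frac1\pi\sum_{|j|<n}\Big(1-\frac{|j|}n\Big)\frac{2M}{M^2-4j^2}\ge\frac{2n}{\pi M}>\frac18.\qquad∎$$

### A.3 Proof of Theorem 4.1(a)

Put $r=1/\beta$, $z=(r\log k)/k$ and $D=k\log(1+z)$, so that $\Lambda=r+D$. We take $r$ large. Since $\log(1+z)\ge\frac12\min\{1,z\}$,

$$D\ge\tfrac12\min\{k,\ r\log k\}.\tag{1}$$

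If $D\le r$, then (1) gives $k\le\max\{2r,e^2\}$, and Corollary A.3 proves the claim.

Suppose that $D>r$. Since $D\le k\log(1+r)$, the bag size $k$ exceeds any prescribed constant once $r$ is large. Set

$$\lambda=\frac{\log(1+z)}{8z},\qquad n=\Big\lfloor\frac{\lambda r}{300}\Big\rfloor.$$

Then $\lambda r=D/(8\log k)$. By (1), $n$ is also large, and $n\log k\ge D/4800$.

Form $\mu_\pm$ as in Lemma A.4, with $\sigma_\pm$ from Lemma A.5 and $\Pi$ uniform. The law $V_n*\Pi$ is symmetric and has no mass in $(-1/4,1/4)$. So Lemma A.1 applies with $\gamma=\lambda/8$ and $\kappa=2\lambda n$, and

$$\gamma^2/(2\kappa)=\lambda/(256n)>\beta.$$

The inequality $\log(1+z)\le z/\sqrt{1+z}$ gives $4\lambda\le1/(2\sqrt{1+z})$. Lemma A.4 then yields

$$\mathrm{TV}(\mu_+^{*k},\mu_-^{*k})\le k2^{-k/2}e^{-D/4}+k^{-n/4}\le2e^{-cD}.$$

Since $D\ge\Lambda/2$, the claim follows. ∎

## B Proofs for Section 4: The Upper Bound

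Call two laws $\mu,\nu$ on $[-1,1]$ *$\epsilon$-close* if

$$|\hat\mu(\zeta)^k-\hat\nu(\zeta)^k|\le\epsilon\,(1+k|\zeta|)^4e^{k|\operatorname{Im}\zeta|}\qquad\text{for all }\zeta\in\mathbb C.$$

Throughout, $f=\hat\mu-\hat\nu$. Let $\mu_h$ be the law of $(y-h(x))/(2\rho)$, and let $\psi(u)=\varphi(2\rho u)$. The regret of Algorithm 1 is at most

$$\frac\beta2+2\max_h\Big|\int\psi\,d(\mu_h-\nu_h)\Big|.\tag{2}$$

### B.1 From bags to moments

**Lemma B.1.** *With probability at least $1-\delta$, the laws $\mu_h$ and $\nu_h$ are $C\sqrt{\Gamma/m}$-close for every $h$.*

*Proof.* The measure $P_h$ is the empirical law of $m$ independent draws from $\bar\mu_h$. For a single $h$, we have $\mathbb E\,d(P_h,\bar\mu_h)\le C/\sqrt m$.

For the linear class, the averaged residuals have Rademacher complexity $O(1/\sqrt m)$, and $\mathsf T_n$ is $n^2$-Lipschitz on $[-1,1]$. Symmetrization and contraction give

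$$\mathbb E\sup_hd(P_h,\bar\mu_h)\le C\sum_nn^{-2}/\sqrt m.$$

Changing one bag changes any of these distances by at most $3/m$. McDiarmid's inequality, with a union bound for finite classes, gives $\max_hd(P_h,\bar\mu_h)\le C\sqrt{\Gamma/m}$. By the choice of $\nu_h$, the distance $d(\bar\nu_h,\bar\mu_h)$ is at most twice this.

The fourth derivative of $\theta\mapsto e^{ik\zeta\cos\theta}$ is at most $C(1+k|\zeta|)^4e^{k|\operatorname{Im}\zeta|}$ in modulus. So the $n$-th Chebyshev coefficient of $u\mapsto e^{ik\zeta u}$ is at most $2n^{-4}$ times that quantity. Integrating the expansion against $\bar\mu_h-\bar\nu_h$ proves the claim. ∎

**Lemma B.2.** *Let $k\ge2$, let $\mu,\nu$ be $\epsilon$-close, and let $n\ge1$.*

*(a) $\big|\int u^n\,d(\mu-\nu)\big|\le\epsilon(44k)^n$.*

*(b) For every continuous $\phi$ on $[-1,1]$, $\big|\int\phi\,d(\mu-\nu)\big|\le2E_n(\phi)+2\|\phi\|_\infty\,\epsilon\,k^{10n}$.*

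*(c) If $N\ge1$ is real and $\epsilon\le k^{-100N}$, then $|f|\le e^{-N}$ on $[0,N]$.*

*Proof.* (a) Write $\hat\mu^k-\hat\nu^k=kfQ$, where $Q=\frac1k\sum_{j<k}\hat\mu^j\hat\nu^{k-1-j}$. Then $Q(0)=1$ and $|Q(\zeta)|\le e^{k|\zeta|}$. Put $\log^\pm v=\max\{0,\pm\log v\}$.

On the circle $|\zeta|=2R$, Jensen's formula shows that the mean of $\log^-|Q|$ is at most the mean of $\log^+|Q|$, hence at most $2kR$. On the same circle, closeness gives

$$\log|f|\le\log\epsilon+10kR+\log^-|Q|.$$

The function $\log|f|$ is subharmonic, and the Poisson kernel of this circle is at most $3$ at points of modulus at most $R$. Hence $|f(\zeta)|\le\epsilon e^{16kR}$ for $|\zeta|\le R$. Cauchy's estimate with $R=n/(16k)$ gives $|f^{(n)}(0)|\le\epsilon(16ek)^n$.

(b) By the Bernstein–Walsh inequality, a polynomial of degree $n$ bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^n$ on the unit disk. Its coefficients are therefore at most $3^n$. By (a), its integral against $\mu-\nu$ is at most $2\epsilon(132k)^n\le\epsilon k^{10n}$. Apply this to the best approximant of $\phi$, whose norm is at most $2\|\phi\|_\infty$.

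(c) Apply (b) to $\phi(u)=e^{itu}$ with $n=\lceil e^2N\rceil\le9N$. Taylor's theorem gives $E_n(\phi)\le N^n/n!\le e^{-7N}$. So $|f(t)|\le2e^{-7N}+2k^{-10N}\le e^{-N}$. ∎

### B.2 Smoothing and interpolation

Define

$$\Delta(\mu,\nu)=\sup_{|a|\le1}\Big|\int|u-a|\,d(\mu-\nu)(u)\Big|.$$

We use Esseen's (1966) inequality: for every law $\mu$, every $T>0$ and every interval $I$ of length $1/T$, we have $\mu(I)\le\frac CT\int_0^T|\hat\mu|$.

**Lemma B.3.** *There is an absolute $C_1\ge1$ such that, if $T\ge1$ and $|f|\le\tau\le1$ on $[0,T]$, then*

$$\Delta(\mu,\nu)\le C_1\sqrt\tau+\frac{C_1}{T^2}\int_0^T|\hat\mu|.$$

*Proof.* Let $Z$ have density proportional to $\operatorname{sinc}^4(u/4)$. Its characteristic function $\chi$ vanishes outside $[-1,1]$. Put

$$S(v)=\mathbb E|v+Z/T|=\frac2\pi\int_0^\infty\frac{1-\chi(t/T)\cos tv}{t^2}\,dt.$$

For $t\le T$ and $|a|\le1$, we have $|\int\cos(t(u-a))\,d(\mu-\nu)|\le\min\{\tau,2t^2\}$. Hence $|\int S(u-a)\,d(\mu-\nu)|\le C\sqrt\tau$.

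The smoothing error satisfies

$$0\le S(v)-|v|=\frac2T\,\mathbb E(Z-T|v|)_+\le\frac C{T(1+T^2v^2)}.$$

Sum Esseen's inequality over consecutive intervals of length $1/T$. The error at $v=u-a$ then has $\mu$-integral at most $CT^{-2}\int_0^T|\hat\mu|$. The same holds for $\nu$, and $\int_0^T|\hat\nu|\le\int_0^T|\hat\mu|+\tau T$. ∎

The next lemma is an inequality of Remez type.

**Lemma B.4.** *Let $T\ge1$. Suppose that $|f|\le\eta$ on a closed set $I\subseteq[0,T]$ of measure at least $\theta T$, where $0<\theta\le1$. Then*

$$\max_{[0,T]}|f|\le\eta\,(2e/\theta)^{9T}+2e^{-7T}.$$

*Proof.* Let $n=\lceil e^2T\rceil\le9T$. Choose $n$ points of $I$ with consecutive gaps at least $\theta T/n$. On $[0,T]$, the absolute values of the Lagrange basis polynomials for these points sum to at most

$$\sum_{j=1}^n\frac{(n/\theta)^{n-1}}{(j-1)!\,(n-j)!}\le(2e/\theta)^n.$$

Since $|f^{(n)}|\le2$ on $\mathbb R$, the interpolation remainder is at most $2T^n/n!\le2e^{-7T}$. Apply these bounds to $\operatorname{Re}(e^{i\vartheta}f)$ for every real $\vartheta$. ∎

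### B.3 Stability of convex risks

**Proposition B.5.** *There are absolute $C_2,\beta_0>0$ such that the following holds for $k\ge2$ and $\beta\le\beta_0$. If $\mu,\nu$ are $\epsilon$-close with $\epsilon=e^{-C_2\Lambda(k,\beta)}$, then $\Delta(\mu,\nu)\le\beta$.*

*Proof.* Keep $r=1/\beta$ and $z=(r\log k)/k$, and take $r$ large. Put $T_{\max}=2C_1r$, and assume $C_2\ge400C_1$.

*Case $z\le1$.* Here $\Lambda\ge\frac12r\log k$, so Lemma B.2(c) applies with $N=T_{\max}$. Lemma B.3 gives $\Delta\le C_1e^{-T_{\max}/2}+\beta/2\le\beta$.

*Case $z>1$.* Here $k<r\log k$, so $k<r^2$. Also $\Lambda\ge r+k\log2$. Set

$$N=\frac{\max\{r,k\}}{2\log k},\qquad\tau=r^{-3}.$$

Then

$$\max\Big\{\frac r{4\log r},\ \frac r{2z}\Big\}\le N\le r.$$

Lemma B.2(c) gives $|f|\le e^{-N}<\tau$ on $[0,N]$. Let $T$ be the largest number in $[N,T_{\max}]$ such that $|f|\le\tau$ on $[0,T]$. Put $\lambda=\frac1T\int_0^T|\hat\mu|\le1$.

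Suppose that $\Delta>\beta$. Since $C_1\sqrt\tau\le\beta/2$, Lemma B.3 implies

$$\lambda>T/T_{\max}.\tag{3}$$

In particular $T<T_{\max}$, so $|f(T)|=\tau$. Combining (3) with $T\ge N$ also gives

$$1/\lambda\le\min\{8C_1\log r,\ 4C_1z\}.\tag{4}$$

The set $I=\{t\in[0,T]:|\hat\mu(t)|\ge\lambda/2\}$ has measure at least $\lambda T/2$. On $I$, write $\hat\nu=\hat\mu(1+\xi)$. By (4),

$$|\xi|\le2\tau/\lambda\le r^{-2}\le1/k.$$

The binomial expansion now gives $|(1+\xi)^k-1|\ge(3-e)k|\xi|\ge|\xi|/2$. So on $I$,

$$|f|\le\frac{2\,|\hat\mu^k-\hat\nu^k|}{|\hat\mu|^{k-1}}\le\epsilon\,(1+kT_{\max})^4\,(2/\lambda)^k.$$

Apply Lemma B.4 with $\theta=\lambda/2$. Since $2e^{-7T}\le\tau/2$ and $|f(T)|=\tau$, we obtain

$$\log\frac1\epsilon\le\log\frac2\tau+4\log(1+kT_{\max})+k\log\frac2\lambda+9T\log\frac{4e}\lambda.$$

The first two terms are $O(\log r)$. By (4) and $z>1$, the third is $O(k\log(1+z))$. By (3), the fourth is at most $9T_{\max}\,\lambda\log(4e/\lambda)\le27T_{\max}$.

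Thus $\log(1/\epsilon)\le C\Lambda$, where $C$ does not depend on $C_2$. Taking $C_2>C$ gives a contradiction. ∎

### B.4 Proof of Theorem 4.1(b)

The function $\psi(u)=\varphi(2u)$ is convex and $2$-Lipschitz. On $[-1,1]$ it can be written as

$$\psi(u)=c_0+c_1|u+1|+\frac12\int_{(-1,1)}|u-a|\,d\psi'(a),$$

where $|c_1|\le2$ and the measure $d\psi'$ has mass at most $4$. Hence $|\int\psi\,d(\mu-\nu)|\le4\Delta(\mu,\nu)$.

By (2), it suffices that $\Delta(\mu_h,\nu_h)\le\beta/16$ for all $h$. We have $\Lambda(k,\beta/16)\le16\Lambda(k,\beta)$. Lemma B.1 and Proposition B.5 therefore give the claim once $m\ge C\,\Gamma\,e^{32C_2\Lambda(k,\beta)}$. ∎

## C Proofs for Section 5

Constants may now depend on $\varphi$ and $\rho$. We use the following classical facts about a continuous function $\phi$ on a compact interval (DeVore and Lorentz, 1993).

- **Bernstein.** The function $\phi$ extends analytically to a neighborhood of the interval if and only if $\limsup_nE_n(\phi)^{1/n}<1$. It extends to an entire function if and only if $E_n(\phi)^{1/n}\to0$.
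- **Jackson.** If $\phi'$ is Lipschitz, then $E_n(\phi)=O(n^{-2})$.

### C.1 Proof of Theorem 5.1: upper bounds

If $\psi(u)=\sum_na_nu^n$ is entire, Lemma B.2(a) bounds each integral in (2) by $\epsilon\sum_n|a_n|(44k)^n$. This series converges, so Lemma B.1 proves (c).

If $\varphi$ is real-analytic, then $E_n(\psi)\le Ce^{-cn}$. Apply Lemma B.2(b) with $n=\lceil C\log(1/\beta)\rceil$ and $\epsilon=c\beta k^{-10n}$. Lemma B.1 then gives $\mathrm{ex}_\varphi(k,\rho)\le2+C\log k$ for $k\ge2$. The case $k=1$ follows by pairing examples. ∎

### C.2 Proof of Theorem 5.1(a)

Fix $k\ge2$, and suppose that $m_\varphi(k,\beta,\rho)\le\beta^{-K}$ for all small $\beta$. We show that $\varphi$ is analytic on $(-\rho/4,\rho/4)$. Constants in this proof may also depend on $k$ and $K$.

Take $\beta=e^{-N/K}$ with $N$ large. Then $m_\varphi\le e^N<e^{2N}/(48k)$. By Lemma A.2 and complex conjugation,

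$$|W_N(b,\omega)|\le e^{-cN}\qquad\text{whenever }|b|\le\rho/2\text{ and }|\omega|\ge2B.$$

Define

$$\chi_N(u)=\int_{-\rho/2}^{\rho/2}p(u-b)\,db,\qquad g_N=g\,\chi_N\,\mathbf 1_{[-\rho,\rho]}.$$

By (P3), $|g-g_N|\le4Ae^{-2N}$ on $[-\rho/4,\rho/4]$. Also $\hat g_N(\omega)=\int_{-\rho/2}^{\rho/2}W_N(b,\omega)\,db$.

The function $\chi_N$ takes values in $[0,1]$ and has variation at most $2$. So $g_N$ has variation bounded independently of $N$, and $|\hat g_N(\omega)|\le C/|\omega|$. Taking the geometric mean of our two bounds gives

$$|\hat g_N(\omega)|\le Ce^{-cN/2}|\omega|^{-1/2}\qquad\text{for }|\omega|\ge2B.$$

By Plancherel's theorem,

$$\int_0^ug_N=\frac1{2\pi}\int\hat g_N(\omega)\,\frac{1-e^{-i\omega u}}{i\omega}\,d\omega.$$

The frequencies $|\omega|\ge2B$ contribute at most $Ce^{-cN/2}$. The remaining frequencies define a smooth function of $u$ whose $n$-th derivative is at most $C(2B)^n$ for every $n\ge1$.

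Take $n=\lceil e^2B\rho/2\rceil=\Theta(N)$. On $[-\rho/4,\rho/4]$, this smooth function is within $C(B\rho/2)^n/n!\le Ce^{-n}$ of its Taylor polynomial of degree $n-1$.

Since $\varphi(u)=\varphi(0)+\int_0^ug$, we have approximated $\varphi$ on $[-\rho/4,\rho/4]$ to within $Ce^{-c'N}$ by a polynomial of degree $O(N)$, for every large $N$. By Bernstein's theorem, $\varphi$ is analytic in the interior of this interval. ∎

### C.3 Proof of Theorem 5.1(b): lower bound

In this proof $E_n$ refers to the interval $[-\rho,\rho]$. By the identity theorem, the restriction of $g$ to this interval has no entire extension. By Bernstein's theorem, there is $K>0$ such that $E_{n-1}(g)\ge e^{-Kn}$ for infinitely many $n$. Fix a large such $n$.

The Hahn–Banach theorem gives a signed measure of total mass one on $[-\rho,\rho]$ that annihilates polynomials of degree below $n$ and integrates $g$ to $E_{n-1}(g)$. Its positive and negative parts each have mass $1/2$. Normalizing them gives laws $\sigma_\pm$ with equal moments below order $n$ and

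$$\int g\,d(\sigma_+-\sigma_-)=2E_{n-1}(g).$$

Form $\mu_\pm$ as in Lemma A.4, with $\lambda=e^{-n}$. The integral of $g$ is at least $g_0$ under $V_n*\delta_{\rho/2}$ and at most $-g_0$ under $V_n*\delta_{-\rho/2}$. For large $n$ we can therefore choose $\Pi$ so that $\int g\,d(\mu_++\mu_-)=0$.

Lemma A.1 applies with $\gamma=e^{-(K+1)n}$ and $\kappa=\max_{|u|\le2\rho}|g'(u)|$. For $k$ above an absolute constant, Lemma A.4 gives $\mathrm{TV}(\mu_+^{*k},\mu_-^{*k})\le2k\cdot k^{-n/4}$.

So regret $\beta=e^{-2(K+1)n}/(4\kappa)$ requires at least $k^{n/4}/(6k)$ bags. Letting $n\to\infty$ along our sequence gives

$$\mathrm{ex}_\varphi(k,\rho)\ge\frac{\log k}{8(K+1)}.\qquad∎$$

### C.4 Proof of Proposition 5.2

For the upper bound, Jackson's theorem gives $E_n(\psi)=O(n^{-2})$. Combine (2), Lemma B.1 and Lemma B.2(b) with $n=\lceil C/\sqrt\beta\rceil$.

For the lower bound, $g(u)$ is $u$ clipped to $[-1/2,1/2]$. Take $b=1/2$ and $\omega=2B$. For $|v|\le1/2$ we have $g(b+v)=(1+v-|v|)/2$.

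Since $p(v)\le p(0)(s/|v|)^{2N}$, using this formula for all real $v$ changes $W_N(b,\omega)$ by $O(e^{-N})$. The terms $1$ and $v$ contribute nothing, because $\hat p$ vanishes near $\omega$. From $|v|=\frac1\pi\int_{\mathbb R}\xi^{-2}(1-\cos\xi v)\,d\xi$ we get

$$\int|v|\,p(v)e^{i\omega v}\,dv=-\frac1\pi\int\frac{\hat p(t)}{(\omega-t)^2}\,dt\le-\frac{2p(0)}{9B^2}.$$

Hence $|W_N(b,\omega)|\ge c/N$ for large $N$. Apply the Lipschitz case of Lemma A.2, with $N$ a small constant multiple of $1/\sqrt\beta$. ∎

## References

- L. Applebaum, T. Dick, C. Gentile, H. Kaplan and T. Koren (2025). Optimal learning from label proportions with general loss functions. arXiv:2509.15145.
- R. Busa-Fekete, H. Choi, T. Dick, C. Gentile and A. Muñoz Medina (2023). Easy learning from label proportions. *NeurIPS*.
- R. Busa-Fekete, T. Dick, C. Gentile, H. Kaplan, T. Koren and U. Stemmer (2025). Nearly optimal sample complexity for learning with label proportions. *ICML*. arXiv:2505.05355.
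- T. T. Cai and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.
- R. A. DeVore and G. G. Lorentz (1993). *Constructive Approximation*. Springer.
- C. Duval and J. Kappus (2017). Nonparametric adaptive estimation for grouped data. arXiv:1606.01117.
- C.-G. Esseen (1966). On the Kolmogorov–Rogozin inequality for the concentration function. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 5.
- W. Feller (1971). *An Introduction to Probability Theory and Its Applications*, Volume II, second edition. Wiley.
- L. Hörmander (1983). *The Analysis of Linear Partial Differential Operators I*. Springer.
- O. Lepski, A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.
- G. Li, L. Chen, A. Javanmard and V. Mirrokni (2024). Optimistic rates for learning from label proportions. *COLT*.
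- O. Linton and Y.-J. Whang (2002). Nonparametric estimation with aggregated data. *Econometric Theory* 18.
- A. Meister (2007). Optimal convergence rates for density estimation from grouped data. *Statistics & Probability Letters* 77.
- Y. Wu and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48.
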